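# Unbounded Likelihood in Relaxed Gaussian Process Interpolation: Sharp Distribution-Free Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Gaussian process (reGP) interpolation replaces the observations above a threshold by inequality constraints, then maximizes a likelihood jointly over the relaxed values and the model parameters. The maximum is known to exist on compact parameter sets. We show that compactness cannot be dropped, in the setting of noise-free data, a constant mean, and an anisotropic Matérn covariance with unknown variance and ranges.

Fix the regularity $\nu>1$, and let $D$ be the dimension of the polynomials of degree less than $\nu$ in $d$ variables. Draw $n$ points independently from a density and interpolate a fraction $\alpha$ of the observations. If $n,d\to\infty$ with $\limsup n/D<2/(1+\alpha)$, the likelihood is unbounded with probability tending to one, whatever the function. No larger constant is valid for all functions and densities. For $\nu=5/2$, $d=10$, $n=100$ and $\alpha=1/4$, the probability exceeds $0.79$.

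If $\nu$ is estimated without an upper bound, the failure persists in large samples. It occurs for all data and all designs without repeated coordinates when $\alpha<1/4$, and with probability tending to one for independent designs when $\alpha<1/3$. Both constants are optimal in dimension one.

Finally, for almost every design, an unbounded likelihood defeats the fast leave-one-out selection of the threshold. Under global maximization, the predictive variance of the selected model tends to zero as the parameter bounds are removed.

**Keywords:** Gaussian processes; Goal-oriented modeling; Maximum likelihood; Flat limit; Random polytopes

## 1 Introduction

### 1.1 Context and Motivation

A stationary Gaussian process (GP) can be a poor model of a function whose large values vary much more than its small ones. Petit, Bect and Vazquez (2025) address this difficulty with relaxed Gaussian process (reGP) interpolation. In a minimization problem, the observations below a threshold $t$ are interpolated, and the others become free variables constrained to be at least $t$. These variables and the parameters of the GP are chosen together by maximizing the likelihood. The threshold is then selected by cross-validation.

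Petit et al. show that the maximum exists when the parameters are confined to a compact set (their Section 3.2). They also bound the overconfidence of the predictions in the region of interest when the variance is the only estimated parameter (their Appendix B.3). In applications, however, the range parameters are estimated too, and nothing in the method singles out a compact set for them. This article asks whether the two results extend to free ranges.

A small example shows the obstacle. Take ten points on a line and a Matérn covariance with regularity $5/2$ and range $\rho$. Suppose that the observations below $t$ are at two adjacent points. A steep enough parabola passes through these two observations and exceeds $t$ at the eight other points, so its values are admissible relaxed data $z$.

As $\rho\to\infty$, the determinant of the correlation matrix $\Gamma$ is of order $\rho^{-41}$, while $(z^{\mathsf T}\Gamma^{-1}z)^{10}=O(\rho^{40})$. After maximization over the variance, the likelihood is proportional to the inverse square root of their product. It therefore tends to infinity, whatever the ten observed values. We shall see that this mechanism is common, and determine when it is unavoidable.

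### 1.2 Related Works

#### 1.2.1 Likelihood and the flat limit

The closest work is that of Karvonen and Oates (2023) on standard GP interpolation. For Sobolev kernels with fixed variance, they prove that the maximum likelihood range is infinite exactly when the data differ from the prior mean by a constant. They also show that estimating the mean or the variance does not remove the failure on such data. These data form a null set. The failures studied here hold for all data, or with high probability for every function.

Pramanick and Karvonen (2026) study range estimates for the Gaussian kernel and deterministic functions, without relaxation. The general danger of maximizing a likelihood over missing values was pointed out by Little and Rubin (1983).

The link between large ranges and polynomials comes from the literature on flat limits (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). In particular, the orders of the eigenvalues in an isotropic flat limit are known (Barthelmé and Usevich, 2021). We need a comparison that is uniform over all anisotropies and regularities, and we prove it directly.

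#### 1.2.2 Separation and random polytopes

In logistic regression, the maximum likelihood estimate fails to exist when the classes can be separated (Albert and Anderson, 1984). This event has a phase transition in high dimension (Cover, 1965; Candès and Sur, 2020). Our results are analogues for reGP, with no model for the responses.

The probabilistic tool for fixed regularity is an inequality of Wagner and Welzl (2001), which extends a formula of Wendel (1962). Leroux (2023) applied it to the faces of random polytopes. We use his projection argument, and our constant $2/(1+\alpha)$ is his face-density threshold in other variables. His extremal distributions are not distributions of polynomial features, so optimality for reGP requires a different construction. For estimated regularity, we use the polynomials that describe the faces of cyclic polytopes (Gale, 1963).

### 1.3 Contributions and Outline

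The main contribution is a set of three thresholds below which the reGP likelihood is unbounded for every function. In the table, $m$ of the $n$ observations are interpolated, $m/n\to\alpha$ in the asymptotic statements, and $D$ is the dimension of the polynomials of degree less than $\nu$ in $d$ variables.

| Regularity | Design | Condition | Likelihood unbounded |
|---|---|---|---|
| Fixed $\nu>1$ | i.i.d. with a density, $n,d\to\infty$ | $\limsup n/D<2/(1+\alpha)$ | with probability $\to1$ |
| Estimated, no upper bound | no repeated coordinates | $n\ge4m+2$ | always |
| Estimated, no upper bound | i.i.d. with a density, $n\to\infty$ | $\alpha<1/3$ | with probability $\to1$ |

Each constant is optimal for a guarantee that covers all functions and all designs of the stated type. The examples that show this for the last two rows are one-dimensional.

We also describe the effect on prediction. For almost every design, a diverging likelihood forces the predictive variance to zero, and the fast cross-validation criterion of reGP rewards this collapse. These results show the limits of the two results of Petit et al. recalled above, and contradict neither.

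Section 2 fixes the notations. Section 3 gives a criterion for unboundedness and the three thresholds. Section 4 deals with prediction, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background and Notations

### 2.1 Gaussian Process Model

Let $\mathbb X\subset\mathbb R^d$ be compact with non-empty interior, and let $f:\mathbb X\to\mathbb R$ be measurable. We observe $y_i=f(x_i)$ at $n\ge2$ distinct points and write $y_{(1)}\le\dots\le y_{(n)}$ for the ordered values.

The model is a GP $\xi$ with constant mean $c$ and covariance $\tau^2r(x-x')$, where
$$
r(h)=\frac{2^{1-\nu}}{\Gamma(\nu)}\big(\sqrt{2\nu}\,\|h\|_\rho\big)^\nu\mathcal K_\nu\big(\sqrt{2\nu}\,\|h\|_\rho\big),\qquad \|h\|_\rho^2=\sum_{j=1}^d\frac{h_j^2}{\rho_j^2}.
$$
The value $\nu=\infty$ stands for $r(h)=\exp(-\|h\|_\rho^2/2)$. There is no nugget.

Let $\Theta_\nu$ be the set of parameters $\theta=(c,\tau^2,\rho,\nu)$ with $c\in\mathbb R$, $\tau^2>0$, $\rho\in(0,\infty)^d$ and $\nu$ fixed. Put $\Theta_{\rm all}=\bigcup_{0<\nu\le\infty}\Theta_\nu$. From now on, $\Gamma$ is the correlation matrix of the design and $K=\tau^2\Gamma$. Up to a constant, twice the negative log-likelihood of $z\in\mathbb R^n$ is
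$$
\mathcal L(\theta;z)=\log\det K+q/\tau^2,\qquad q=(z-c\mathbf 1)^{\mathsf T}\Gamma^{-1}(z-c\mathbf 1).
$$
The optimal variance is $\tau^2=q/n$, and
$$
\inf_{\tau^2>0}\mathcal L(\theta;z)=\log\big(q^n\det\Gamma\big)+n-n\log n. \tag{1}
$$

### 2.2 Relaxation and Choice of the Threshold

We consider the relaxation ranges $[t,\infty)$ used for minimization. The admissible relaxed data form the polyhedron
$$
C_t=\{z\in\mathbb R^n:\ z_i=y_i\text{ if }y_i<t,\quad z_i\ge t\text{ otherwise}\}.
$$
The value $t=\infty$ gives standard interpolation. The reGP estimator minimizes $\mathcal L$ over $\theta$ and $z\in C_t$. Its predictive mean $\mu_n$ and variance $\sigma_n^2$ are those of $\xi$ given $\xi(x_i)=z_i$, $i\le n$.

**Definition 1.** The problem is *degenerate* on a parameter set $\Theta$ if $\inf_{\Theta\times C_t}\mathcal L=-\infty$. A polynomial $p$ is *feasible* if $(p(x_i))_{i\le n}\in C_t$.

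The sets $C_t$ shrink as $t$ increases. Degeneracy at $t=y_{(m+1)}$ therefore implies degeneracy at every threshold that leaves at most $m$ observations interpolated.

The threshold is chosen from a finite list of candidates with smallest element $t_0$, where $(-\infty,t_0)$ is the range of interest. For a fitted pair $(\theta,z)$, let $F_i$ be the distribution function of $\xi(x_i)$ given $\xi(x_l)=z_l$ for $l\ne i$. Algorithm 1 of Petit et al. (2025) keeps the candidate with the smallest fast leave-one-out score
$$
J=\frac1n\sum_{i=1}^n\int_{-\infty}^{t_0}\big(F_i(u)-\mathbb 1_{y_i\le u}\big)^2\,\mathrm du. \tag{2}
$$

### 2.3 Designs and Random Half-Spaces

We use three kinds of designs.

- A design is *untied* if, in each coordinate, its $n$ values are distinct. Latin hypercubes are untied.
- A design is *generic* if, for every $l\le n$, any $l$ distinct monomials evaluated at any $l$ of its points give a nonsingular matrix. Each determinant is a nonzero polynomial in the points, so almost every design is generic. Generic designs are untied.
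- A *random design* consists of i.i.d. points with a Lebesgue density.

We call $f$ *nowhere polynomial* if it agrees with no polynomial on a set of positive measure. Any non-polynomial analytic function on $\mathbb R^d$ is an example.

Write $\Psi(N,r)=\mathsf P\big(\mathrm{Bin}(N-1,1/2)\le r-1\big)$. The following results are known.

**Proposition 2.** *Let $Y_1,\dots,Y_N$ be i.i.d. in $\mathbb R^r$, with $1\le r<N$.*

*(a) (Wendel, 1962) Suppose that their law is symmetric about $0$ and gives zero mass to linear hyperplanes. Then the probability that some $a\neq0$ satisfies $a^{\mathsf T}Y_i\ge0$ for all $i$ equals $\Psi(N,r)$.*

*(b) (Wagner and Welzl, 2001, Corollary 3.7; in this form, Leroux, 2023, Theorem 6) Suppose that their law gives zero mass to affine hyperplanes. Then, with probability at least $\Psi(N,r)$, their convex hull avoids $0$. Equivalently, some $a$ satisfies $a^{\mathsf T}Y_i>0$ for all $i$.*

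## 3 Degeneracy of the Relaxed Likelihood

### 3.1 A Polynomial Criterion

For $\nu<\infty$ and an integer $s\ge1$, put
$$
k=\lceil\nu\rceil-1,\qquad D_s=\binom{s+k}{k},\qquad N_s=D_s\Big(1+\frac{k}{(s+1)(\nu-k)}\Big).
$$
For $\nu=5/2$, this gives $k=2$ and $N_s=D_s+2s+4$.

**Theorem 3.** *Let the design be untied.*

*(a) Let $\nu<\infty$. If the problem is degenerate on $\Theta_\nu$, then some polynomial of degree at most $k$ is feasible. Conversely, if such a polynomial in $s$ of the coordinates is feasible and $n>N_s$, then the problem is degenerate on $\Theta_\nu$.*

*(b) If a polynomial in one coordinate, of degree less than $(n-1)/2$, is feasible, then the problem is degenerate on $\Theta_\nu$ for every $\nu\in[n-1,\infty]$. If $d=1$ and no such polynomial is feasible, then the problem is not degenerate on $\Theta_{\rm all}$.*

For fixed $\nu$ and $n>N_d$, degeneracy is thus equivalent to the feasibility of a linear program with $D_d$ unknowns. The example of Section 1.1 corresponds to $N_1=9$.

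### 3.2 Fixed Regularity

The next bound depends neither on the function nor on the density of the design.

**Theorem 4.** *Let $\nu<\infty$ and $s\le d$, with $1\le m<D_s$ and $n>N_s$. For every $f$ and every random design, the problem with $t=y_{(m+1)}$ is degenerate on $\Theta_\nu$ with probability at least $\Psi(n-m,\,D_s-m)$.*

The benchmark of Petit et al. (2025, Section 5.3) uses $\nu=5/2$, initial designs of size $10d$ and a lower quartile for $t_0$. It includes problems with $d=10$.

**Corollary 5.** *Let $\nu=5/2$ and take a random design of size $n=10d$, with a threshold that leaves at most $n/4$ observations interpolated. For every $f$, the probability of degeneracy exceeds $0.79$ if $d=10$, and $0.9999$ if $d=20$.*

Theorem 4 gives the exact distribution-free threshold. On $\mathbb X=[-1,1]^d$, let $\underline P(n,m,d)$ be the infimum of the probability of degeneracy on $\Theta_\nu$ at $t=y_{(m+1)}$, taken over all functions and all design densities.

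**Theorem 6.** *Fix $1<\nu<\infty$. Let $n,d\to\infty$ and $m/n\to\alpha\in(0,1)$. Then*
$$
\underline P(n,m,d)\longrightarrow
\begin{cases}
1&\text{if }\ \limsup n/D_d<2/(1+\alpha),\\
0&\text{if }\ \liminf n/D_d>2/(1+\alpha).
\end{cases}
$$
*The same holds if the infimum is restricted to $C^\infty$ functions.*

For $\nu=5/2$ and $\alpha=1/4$, the threshold is $n\sim0.8\,d^2$.

**Remark 7.** At fixed $\nu$ and $d$, enough interpolated observations remove the degeneracy. Suppose that $f$ is nowhere polynomial and the design is random. Almost surely, any $D_d$ observations determine a polynomial of degree at most $k$ that misses all the others. The problem is then not degenerate once more than $D_d$ observations are interpolated.

Relaxed observations alone do not have this effect. Take $\nu=5/2$ and a generic design with $m$ interpolated points, where $1\le m\le d$. Some affine function $w$ of $m$ coordinates vanishes at these points and at no other design point. Adding a large multiple of $w^2$ to an affine interpolant in these coordinates gives a feasible polynomial. The problem is therefore degenerate for all $n>N_m$.

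### 3.3 Estimated Regularity

Suppose now that $\nu$ ranges over $(0,\infty)$, or that the squared-exponential covariance is used. Degeneracy then persists in arbitrarily large samples, even when a fixed fraction of the observations is interpolated.

**Theorem 8.** *Let the design be untied, with at most $m$ observations below $t$. If $n\ge4m+2$, the problem is degenerate on $\Theta_\nu$ for every $\nu\in[n-1,\infty]$.*

*Conversely, let $d=1$ and $2m+1\le n\le4m+1$. For every design, there are data with $m$ observations below $t$ for which the problem is not degenerate on $\Theta_{\rm all}$.*

The first statement allows designs chosen sequentially. For random designs, the critical fraction rises from $1/4$ to $1/3$.

**Theorem 9.** *Take a random design and $t=y_{(m+1)}$, with $n\to\infty$ and $m/n\to\alpha\in(0,1)$.*

*(a) If $\alpha<1/3$, then with probability tending to one the problem is degenerate on $\Theta_\nu$ for every $\nu\in[n-1,\infty]$. The convergence is uniform in $d$, $f$ and the density.*

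*(b) If $\alpha>1/3$, there are functions $f_n\in C^\infty([0,1])$ for which, under the uniform density, the probability of degeneracy on $\Theta_{\rm all}$ tends to zero.*

## 4 Consequences for Prediction

### 4.1 Collapse of the Selected Model

One might hope that wide parameter bounds are harmless, or that cross-validation rejects a nearly degenerate fit. Both hopes fail, because one eigenvalue controls the predictive variance and the score (2).

Let $\lambda$ be the smallest eigenvalue of $K$. Let $\Pi$ be the space of polynomials of degree less than $n$ in each coordinate.

**Proposition 10.** *Let the design be generic and $\min_iy_i<t_0\le t$. For all $z\in C_t$ and all $\theta\in\Theta_{\rm all}$ with $\tau^2=q/n$, we have $\lambda\le\exp(\mathcal L(\theta;z)/n)$ and*
$$
\sup_{\mathbb X}\sigma_n\lesssim\sqrt\lambda,\qquad
\min_{p\in\Pi}\,\sup_{\mathbb X}|\mu_n-p|\lesssim\sqrt\lambda,\qquad
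\min(\sqrt\lambda,1)\lesssim J\lesssim\sqrt\lambda .
$$
*The constants depend only on $\mathbb X$, the design and $t_0-\min_iy_i$.*

Let $\mathcal N$ be either a single regularity or the interval $(0,\infty)$. Let $\Omega_1\subset\Omega_2\subset\cdots$ be non-empty compact sets with union $(0,\infty)^d\times\mathcal N$. For each candidate threshold $t$, minimize $\mathcal L$ globally over $z\in C_t$, $c$, $\tau^2$ and $(\rho,\nu)\in\Omega_l$. Select the threshold by (2), and denote the resulting mean and standard deviation by $\mu^{(l)}$ and $\sigma^{(l)}$.

**Theorem 11.** *Let the design be generic and $\min_iy_i<t_0\le\max_iy_i$. Suppose that the problem with threshold $t_0$ is degenerate on $\bigcup_{\nu\in\mathcal N}\Theta_\nu$. Then $\sup_{\mathbb X}\sigma^{(l)}\to0$ as $l\to\infty$. If $f$ is nowhere polynomial, then also, for every $b>0$,*
$$
\operatorname{vol}\big\{x\in\mathbb X:\ |f(x)-\mu^{(l)}(x)|\le b\,\sigma^{(l)}(x)\big\}\longrightarrow0 .
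$$

The conclusion holds even if the standard GP is among the candidates. For nowhere polynomial $f$, prediction intervals of any fixed level lose all coverage, including in the region of interest $\{f<t_0\}$. Since $n$ and $f$ are fixed here, an overconfidence bound for reGP with estimated ranges must in general depend on the parameter bounds.

### 4.2 Comparison with the Standard and Censored Likelihoods

Let $I=\{i:y_i<t\}$. Integrating over the relaxed values, instead of maximizing over them, gives the censored likelihood
$$
p_\theta(y_I)\;\mathsf P_\theta\big(\xi(x_i)\ge t\text{ for }i\notin I\ \big|\ \xi(x_i)=y_i\text{ for }i\in I\big),
$$
where $p_\theta$ denotes the Gaussian density.

**Proposition 12.** *Let $f$ be nowhere polynomial and the design be random. Almost surely, the standard likelihood is bounded on $\Theta_{\rm all}$, and so is the censored likelihood for every threshold with $|I|\ge2$.*

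For such functions, the degeneracy is therefore caused by the maximization over the relaxed values.

## 5 Conclusion

The existence result for reGP needs a restriction on the parameters, and the overconfidence bound does not extend to free ranges. Relaxation lets the data be replaced by the values of a polynomial of low degree, to which the model can assign arbitrarily large likelihood. We have found the optimal distribution-free thresholds for this event. At fixed regularity, the linear program of Theorem 3 can be used to discard degenerate thresholds before fitting.

The results concern global maximization in exact arithmetic, and the probability bounds concern independent designs. Petit et al. use a local solver and suggest maximin Latin hypercubes, so we make no claim about their numerical runs. For a particular density, such as the uniform one, degeneracy may extend beyond the threshold of Theorem 6. The exact threshold in that case, its analogue for Latin hypercubes, and the effect on sequential optimization remain open.

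## Appendix A. Proofs

Constants in $\lesssim$ and $\asymp$ may depend on $\mathbb X$, the design, the data and the threshold, but not on $\theta$. Constants in $\lesssim_\nu$ may also depend on $\nu$ and on the exponents involved. Matrices are compared as quadratic forms. We write $B=\{0,\dots,n-1\}^d$ and $v_\beta=(x_i^\beta)_{i\le n}$, and we use the identity
$$
q=\sup_{a\ne0}\frac{\big(a^{\mathsf T}(z-c\mathbf 1)\big)^2}{a^{\mathsf T}\Gamma a}. \tag{3}
$$

**Lemma 13.** *For $u_1,\dots,u_n\in[-b,b]^d$ and $a\in\mathbb R^n$,*
$$
\sum_{i,l}a_ia_l\,e^{-\|u_i-u_l\|^2/2}\asymp\sum_{\beta\in B}\Big(\sum_ia_iu_i^\beta\Big)^2,
$$
*with constants that depend only on $n$, $d$ and $b$.*

**Proof.** Define the seminorm $|a|_*=\max_{\beta\in B}|\sum_ia_iu_i^\beta|$ and the operators $T_ja=(u_{i,j}a_i)_i$. Put $L=(1+b)^n$.

The polynomial $\prod_l(u-u_{l,j})$ vanishes at every $u_{i,j}$. Hence $u_{i,j}^n$ is a combination of lower powers of $u_{i,j}$, with coefficients that do not depend on $i$ and have absolute sum at most $L$. It follows that $|T_ja|_*\le L|a|_*$. With $W=\exp(-\frac12\sum_jT_j^2)$, we deduce that
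$$
\Big|\sum_ia_iu_i^\beta\Big|\le L^{|\beta|}|a|_*\quad(\beta\in\mathbb N^d),\qquad |W^{\pm1}a|_*\le e^{dL^2/2}|a|_* .
$$
Expanding $\exp(u_i^{\mathsf T}u_l)$ shows that the quadratic form in the statement equals
$$
\sum_{\beta\in\mathbb N^d}\frac1{\beta!}\Big(\sum_i(Wa)_iu_i^\beta\Big)^2 .
$$
This lies between $|Wa|_*^2/((n-1)!)^d$ and $e^{dL^2}|Wa|_*^2$. ∎

The Matérn correlation is a scale mixture of Gaussian correlations. Indeed, the integral representation of $\mathcal K_\nu$ gives
$$
r(h)=\mathsf E\exp(-S\|h\|_\rho^2/2),\qquad S=\nu/G,\quad G\sim\mathrm{Gamma}(\nu,1),
$$
and we set $S=1$ if $\nu=\infty$.

Write $\varepsilon_j=1/\rho_j$, $\varepsilon=\max_j\varepsilon_j$ and $\bar\varepsilon=\min(\varepsilon,1)$. We allow some, but not all, of the $\varepsilon_j$ to vanish. With $A=\{S\varepsilon^2>1\}$, define
$$
M_\beta=\mathsf P(A)+\mathsf E\Big[\mathbb 1_{A^c}\prod_j(S\varepsilon_j^2)^{\beta_j}\Big],\qquad
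\omega_l=\mathsf E\big[\min(S\varepsilon^2,1)^l\big]\quad(l\ge0).
$$
Then $M_0=1$, the function $l\mapsto\omega_l$ is non-increasing and at least $\mathsf P(A)$, and $\mathsf P(A)\le M_\beta\le\omega_{|\beta|}$. Moreover,
$$
\bar\varepsilon^{\,2l}\lesssim_\nu\omega_l\lesssim_\nu\bar\varepsilon^{\,2b}\quad(0\le b\le l,\ b<\nu),
\qquad\quad \mathsf P(A)\gtrsim_\nu\bar\varepsilon^{\,2\nu}\quad(\nu<\infty). \tag{4}
$$
The first bound follows from $\min(S\varepsilon^2,1)\ge\bar\varepsilon^2\min(S,1)$. The second follows from $\min(u,1)^l\le u^b$ and $\mathsf ES^b<\infty$. The third follows from $A=\{G<\nu\varepsilon^2\}$.

**Lemma 14.** *For any $n$ points of $\mathbb X$, not necessarily distinct,*
$$
a^{\mathsf T}\Gamma a\lesssim\mathsf P(A)\|a\|^2+\sum_{\beta\in B}M_\beta(a^{\mathsf T}v_\beta)^2, \tag{5}
$$
*with a constant that depends only on $n$ and $\mathbb X$. For a fixed untied design,*
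$$
\Gamma\asymp\sum_{\beta\in B}M_\beta\,v_\beta v_\beta^{\mathsf T}. \tag{6}
$$

**Proof.** Condition on $S$, and let $\Gamma_S$ be the corresponding Gaussian correlation matrix. On $A^c$, apply Lemma 13 with $u_{i,j}=\sqrt S\varepsilon_jx_{i,j}$. On $A$, use $\Gamma_S\le n\,\mathrm{Id}$. Taking expectations gives (5).

For an untied design, $\sum_{\beta\in B}v_\beta v_\beta^{\mathsf T}\asymp\mathrm{Id}$, because the $v_\beta$ include the columns of a nonsingular Vandermonde matrix. To obtain (6), it remains to show that $\Gamma_S\gtrsim\mathrm{Id}$ on $A$.

Choose $j$ with $\varepsilon_j=\varepsilon$. Then $\Gamma_S$ is the entrywise product of a correlation matrix and the matrix $(e^{-\kappa(x_{i,j}-x_{l,j})^2/2})_{i,l}$, where $\kappa=S\varepsilon^2>1$. The smallest eigenvalue of the latter is positive, continuous in $\kappa\in[1,\infty)$, and tends to $1$ at infinity. It is thus bounded below. By the Schur product theorem, the same lower bound holds for $\Gamma_S$. ∎

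For an untied design, $\Gamma$ is thus nonsingular and continuous on $\{(\varepsilon_j)\in[0,\infty)^d:\varepsilon>0\}$. Allowing some $\varepsilon_j$ to vanish does not change the infimum of $\mathcal L$.

**Lemma 15.** *Let $\delta_1\le\delta_2\le\cdots$ be the degrees of the monomials in $s$ variables. Suppose that the design is untied and that a polynomial of degree at most $j$ in $s$ coordinates is feasible. If*
$$
nj<\sum_{i=1}^n\min(\delta_i,\nu), \tag{7}
$$
*then the problem is degenerate on $\Theta_\nu$.*

**Proof.** Give the $s$ coordinates the inverse range $\varepsilon\le1$, and the others the inverse range $0$. Then $M_\beta=\omega_{|\beta|}$ if $\beta$ is supported on the $s$ coordinates, and $M_\beta=\mathsf P(A)$ otherwise.

Choose $0<\nu'<\nu$ such that (7) still holds with $\nu'$. At most $i-1$ of the $M_\beta$ exceed $\omega_{\delta_i}$. By (6) and the min-max principle, the $i$-th largest eigenvalue of $\Gamma$ is $\lesssim\omega_{\delta_i}$. Hence (4) gives
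$$
\det\Gamma\lesssim_\nu\varepsilon^{2\sum_{i\le n}\min(\delta_i,\nu')}.
$$

Let $z$ be the vector of values of the feasible polynomial, and take $c=0$. Condition (7) implies $j<\delta_n\le n-1$, so the exponents of this polynomial belong to $B$. By (6), we have $\omega_j(a^{\mathsf T}z)^2\lesssim a^{\mathsf T}\Gamma a$ for all $a$. Then (3) and (4) give $q\lesssim_\nu\varepsilon^{-2j}$.

Thus $q^n\det\Gamma\to0$ as $\varepsilon\to0$, and (1) concludes the proof. ∎

**Proof of Theorem 3.** We start with the sufficient conditions. The monomials of degree at most $k$ in $s$ variables have mean degree $ks/(s+1)$, as one sees by homogenizing with one more variable and using symmetry. All other monomials have degree at least $k+1\ge\nu$. For $n\ge D_s$, therefore,
$$
\sum_{i\le n}\min(\delta_i,\nu)-nk=(n-D_s)(\nu-k)-\frac{kD_s}{s+1}.
$$
This is positive when $n>N_s$, so Lemma 15 applies in (a). If $s=1$ and $\nu\ge n-1$, the sum in (7) equals $n(n-1)/2$, so Lemma 15 applies in (b).

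For the necessary conditions, suppose that no polynomial of degree at most $j$ is feasible. Let $V=\operatorname{span}\{v_\beta:|\beta|\le j\}$. The orthogonal projection of $C_t$ on $V^\perp$ is a polyhedron that avoids $0$, so it lies at a distance $\eta>0$ from $0$.

Given $z\in C_t$, let $a$ be the unit vector along its projection. Then $a^{\mathsf T}(z-c\mathbf 1)\ge\eta$, and $a^{\mathsf T}\Gamma a\lesssim\omega_{j+1}$ by (6). By (3),
$$
q\gtrsim1/\omega_{j+1}\qquad\text{uniformly in }z\in C_t\text{ and }\theta. \tag{8}
$$

In (a), take $j=k$ and use (4) with $b=\nu(n-1)/n$. This gives $q^n\gtrsim_\nu\bar\varepsilon^{\,-2\nu(n-1)}$. The largest eigenvalue of $\Gamma$ is at least $1$, and the others are $\gtrsim\mathsf P(A)$ by (6). Hence $\det\Gamma\gtrsim_\nu\bar\varepsilon^{\,2\nu(n-1)}$, and (1) is bounded below.

In (b), take $j+1=\lceil(n-1)/2\rceil$. Since $d=1$, we have $M_l=\omega_l$, and (6) gives $\det\Gamma\gtrsim\prod_{l=0}^{n-1}\omega_l$. The Cauchy–Schwarz inequality yields
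$$
\omega_l\,\omega_{n-1-l}\ge\omega_{(n-1)/2}^2\ge\omega_{j+1}^2 .
$$
Thus $\det\Gamma\gtrsim\omega_{j+1}^n$. By (8), $q^n\det\Gamma\gtrsim1$ uniformly on $\Theta_{\rm all}$. ∎

**Proof of Theorem 4.** Attach independent uniform variables $U_i$ to the observations, and order the pairs $(y_i,U_i)$ lexicographically. Let $I$ index the $m$ smallest pairs, and condition on $I$ and $(x_i,U_i)_{i\in I}$. The other pairs $(x_i,U_i)$ are then i.i.d., each conditioned on $(y_i,U_i)$ exceeding the largest pair in $I$. In particular, the remaining $n-m$ points are i.i.d. with a density.

Consider the polynomials of degree at most $k$ in the first $s$ coordinates. By genericity, one of them, $p_0$, interpolates the data indexed by $I$. Those that vanish at $(x_i)_{i\in I}$ form a space $\mathcal W$ of dimension $D_s-m$.

Let $\phi(x)$ be the vector of values at $x$ of a basis of $\mathcal W$. Since $m\ge1$, the nonzero elements of $\mathcal W$ are nonconstant, so their level sets have measure zero. The conditional law of $\phi(x_i)$, for $i\notin I$, thus gives zero mass to affine hyperplanes.

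By Proposition 2(b), with probability at least $\Psi(n-m,D_s-m)$, some $w\in\mathcal W$ is positive at every $x_i$ with $i\notin I$. Then $p_0+\kappa w$ is feasible for large $\kappa$, and Theorem 3(a) applies. ∎

**Proof of Corollary 5.** For $d=10$, take $s=10$ and $m=25$. Then $D_s=66$ and $N_s=90<100$. The bound is
$$
\Psi(75,41)=\frac12+2^{-74}\left[\frac12\binom{74}{37}+\binom{74}{38}+\binom{74}{39}+\binom{74}{40}\right]\approx0.792 .
$$
For $d=20$, take $s=16$ and $m=50$. Then $D_s=153$ and $N_s=189<200$. Hoeffding's inequality gives $1-\Psi(150,103)\le\exp(-2\cdot28.5^2/149)<10^{-4}$. ∎

**Proof of Theorem 6.** *Below the threshold.* Let $s$ be the largest integer at most $d$ with $N_s<n$. Then $s\to\infty$. Either $s=d$, or $n\le N_{s+1}=(1+o(1))D_s$. Since $2/(1+\alpha)>1$, it follows that $\limsup n/D_s<2/(1+\alpha)$.

Thus $D_s-m$ eventually exceeds $(n-m)/2$ by a positive multiple of $n$. Theorem 4 and Hoeffding's inequality give $\underline P\to1$.

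*Above the threshold.* We construct a design for which the interpolation conditions leave only polynomials that are odd under a symmetry of the relaxed points. Wendel's formula then applies exactly.

Choose $\gamma$ with $2/(1+\alpha)<\gamma<\liminf n/D_d$. Then choose $0<\eta<a<\alpha$ and an integer $L\ge k$ such that
$$
\frac1\gamma<\frac{1+a}2-\eta,\qquad \binom L{k-1}\Big(\frac{k-1}L\Big)^k<\eta\gamma. \tag{9}
$$
The second condition holds for large $L$, since its left side is $O(1/L)$.

Split the coordinates into $L$ blocks of size $d/L+O(1)$. For a set $T$ of blocks, let $E_T$ be the subspace of points that vanish outside these blocks. Draw each design point from the following mixture, where $T$ is uniform among the sets of the stated size.

1. With probability $\eta$, take $|T|=k-1$ and $x$ uniform on $E_T\cap\{\|x\|_\infty\le1/4\}$. For $k=1$, this means $x=0$.
2. With probability $a-\eta$, take $|T|=k$ and $x$ uniform on $E_T\cap\{\|x\|_\infty\le1/4\}$.
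3. With probability $1-a$, take $|T|=k$ and $x$ uniform on $E_T\cap\{2/3\le\|x\|_\infty\le3/4\}$.

Call a polynomial $w$ of degree at most $k$ a *witness* if it vanishes at the points of types 1 and 2 and is nonnegative at those of type 3. We claim that, with probability tending to one, the only witness is $0$. The number of mixture components is fixed, so the law of large numbers applies to all their counts at once.

Each $E_T$ with $|T|=k-1$ receives $(\eta+o(1))n/\binom L{k-1}$ points of type 1. The polynomials of degree at most $k$ on $E_T$ form a space of dimension $\big(((k-1)/L)^k+o(1)\big)D_d$, which is smaller by (9). Every witness therefore vanishes on all these subspaces. Each of its monomials must then be a product of $k$ variables from $k$ distinct blocks.

Now fix $T$ with $|T|=k$. The restriction of a witness to $E_T$ is multilinear in the $k$ blocks. The space of such forms has dimension
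$$
(1+o(1))(d/L)^k\le(1+o(1))\,D_d\Big/\binom Lk .
$$
There are $(a-\eta+o(1))n/\binom Lk$ points of type 2 attached to $T$. Almost surely, each lowers this dimension by one until it reaches zero. Let $r_T$ be the remaining dimension, and let $n_T=(1-a+o(1))n/\binom Lk$ be the number of points of type 3 attached to $T$. The first condition in (9) reads $1/\gamma-(a-\eta)<(1-a)/2$. Hence $r_T/n_T$ stays below a constant smaller than $1/2$.

Changing the sign of one block of $T$ negates every multilinear form and preserves the law of the points of type 3. If $r_T\ge1$, condition on the counts and on the points of type 2, and apply Proposition 2(a) to the evaluations of a basis of the remaining space. The probability that a nonzero element of this space is nonnegative at all $n_T$ points is $\Psi(n_T,r_T)\to0$.

So, with probability tending to one, every witness vanishes on all $E_T$ with $|T|=k$. Every monomial of degree at most $k$ involves at most $k$ blocks, which proves the claim.

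It remains to obtain a design with a density. For fixed types, the set of configurations with a nonzero witness is closed, by compactness of the unit sphere of polynomials. Add to each point an independent uniform vector in $[-\delta,\delta]^d$, with $\delta\le1/12$. By Fatou's lemma, $\delta$ can be chosen so small that the probability of having no nonzero witness falls by at most $1/n$. The perturbed points have a density on $[-1,1]^d$.

Take $f\in C^\infty$ equal to $0$ on $\{\|x\|_\infty\le1/3\}$ and to $1$ on $\{\|x\|_\infty\ge1/2\}$. Since $a<\alpha$, we have $y_{(m+1)}=1$ with probability tending to one. Any feasible polynomial of degree at most $k$ is then a nonzero witness. By Theorem 3(a), the probability of degeneracy tends to zero. ∎

For the next two lemmas, order the design by its first coordinate, with values $u_1<\dots<u_n$, and mark some of the points. A *run* is a maximal block of consecutive marked points. Put
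$$
g=\sum_{\text{runs}}\big\lceil\text{length}/2\big\rceil .
$$

**Lemma 16.** *(a) If all points with $y_i<t$ are marked, then some polynomial of degree at most $2g$ in the first coordinate is feasible.*

*(b) Let $d=1$ and $t=1$. Suppose that $y_i=0$ at the marked points, that $y_i=1$ at the others, and that some point is unmarked. Then every feasible polynomial has degree at least $2g-2$. The degree is at least $2g$ if the first and last points are unmarked.*

**Proof.** (a) Split each run into consecutive pairs and at most one singleton. Let $w$ be the product of $(u-u_i)(u-u_{i+1})$ over the pairs and of $(u-u_i)^2$ over the singletons. It has degree $2g$, vanishes at the marked points and is positive at the others. Add a large multiple of $w$ to the Lagrange interpolant of the marked data.

(b) A feasible polynomial vanishes on each run and is positive at the unmarked points. Between two unmarked points, its number of zeros, counted with multiplicity, is even. A run of length $l$ therefore accounts for at least $2\lceil l/2\rceil$ zeros if it has an unmarked point on each side. At most two runs do not, and each of those accounts for at least $l\ge2\lceil l/2\rceil-1$ zeros. ∎

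**Proof of Theorem 8.** Mark the interpolated points. Then $2g\le2m<(n-1)/2$, so Lemma 16(a) and Theorem 3(b) give degeneracy.

For the converse, mark the points of ranks $2,4,\dots,2m$ and use the data of Lemma 16(b). Every feasible polynomial has degree at least $2m\ge(n-1)/2$. Theorem 3(b) concludes the proof. ∎

**Lemma 17.** *Consider $n$ i.i.d. pairs, each made of a uniform position in $[0,1]$ and a mark that is present with probability $a$. Then $\operatorname{Var}g\le n$ and*
$$
\mathsf Eg\le\frac{na}{1+a}+\sqrt n+1 .
$$
*If marks and positions are independent, then $g/n\to a/(1+a)$ in probability.*

**Proof.** Inserting a marked point starts or lengthens a run, and inserting an unmarked point splits at most one run. Either operation increases $g$ by $0$ or $1$. The Efron–Stein inequality gives the variance bound. For the same reason, replacing $n$ by a Poisson number of points with mean $n$ changes $\mathsf Eg$ by at most $\sqrt n$.

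Work in the Poisson model. Let $h(u)$ be the probability of a mark at position $u$, so that $\int_0^1h=a$. Scan the interval from left to right, and call the state *open* when the current run has odd length. A closed state opens at rate $nh(u)$, and an open state closes at rate $n$. The number of openings is $g$.

The probability $\psi(u)<1$ of being open at $u$ is absolutely continuous and satisfies
$$
\psi'=n\big(h(1-\psi)-\psi\big)\quad\text{a.e.},\qquad\psi(0)=0 .
$$
With $\bar\psi=\int_0^1\psi$, this gives
$$
\mathsf Eg=n\int_0^1h(1-\psi)=\psi(1)+n\bar\psi,\qquad
0\le-\log\big(1-\psi(1)\big)=n\Big(a-\int_0^1\frac\psi{1-\psi}\Big).
$$
By Jensen's inequality, $\bar\psi/(1-\bar\psi)\le a$. Thus $\bar\psi\le a/(1+a)$, which gives the bound on $\mathsf Eg$.

If $h\equiv a$, the first identity reads $na(1-\bar\psi)=\psi(1)+n\bar\psi$. Hence $\mathsf Eg=na/(1+a)+O(1)$ in the Poisson model, and the convergence follows from the variance bound. ∎

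**Proof of Theorem 9.** (a) Choose $a\in(\alpha,1/3)$. Order the pairs $(y_i,U_i)$ as in the proof of Theorem 4. Mark those that fall in an initial segment of this order that has probability $a$. With probability tending to one, more than $m$ points are marked, and then all points with $y_i<y_{(m+1)}$ are marked.

Transform the first coordinate by its distribution function, and apply Lemma 17. Since $a/(1+a)<1/4$, we have $2g<(n-1)/2$ with probability tending to one. None of these bounds depends on $d$, $f$ or the density. Lemma 16(a) and Theorem 3(b) give the result.

(b) Choose $a\in(1/3,\alpha)$. Let $f_n$ be smooth with period $n^{-3}$, equal to $0$ on a fraction $a$ of each period and to $1$ on a fraction $1-a-n^{-2}$. Mark the points in the first part.

The positions within the periods are independent of the period indices. With probability tending to one, the indices are distinct. Conditionally on this event, the ordered marks are i.i.d., so Lemma 17 gives $g/n\to a/(1+a)>1/4$ in probability.

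With probability tending to one, we also have $y_i\in\{0,1\}$ for all $i$, and $y_{(m+1)}=1$. By Lemma 16(b), every feasible polynomial then has degree at least $2g-2\ge(n-1)/2$. Theorem 3(b) concludes the proof. ∎

Now let the design be generic, and let $B'\subset B$ have $n-1$ elements. For $i\le n$ and a function $h$, there is a unique $p\in\operatorname{span}\{x^\beta:\beta\in B'\}$ that agrees with $h$ at the points $x_l$, $l\neq i$. Define the linear functional $\Lambda_{i,x}h=h(x)-p(x)$.

**Lemma 18.** *For every $\theta\in\Theta_{\rm all}$, the set $B'$ can be chosen so that $0\in B'$ and $\operatorname{Var}(\Lambda_{i,x}\xi)\lesssim\lambda$, uniformly in $i\le n$ and $x\in\mathbb X$.*

**Proof.** Let $B'$ index the $n-1$ largest of the $M_\beta$, $\beta\in B$, including $M_0=1$. Let $M_*$ be the $n$-th largest. Any $n$ of the $v_\beta$ form a basis, and there are finitely many such choices in $B$. Hence (6) gives $\lambda\gtrsim\tau^2M_*$.

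The functional $\Lambda_{i,x}$ combines evaluations at $n$ points of $\mathbb X$, with coefficients bounded uniformly in $i$, $x$ and $B'$. It annihilates $x^\beta$ for $\beta\in B'$. All other $M_\beta$, as well as $\mathsf P(A)$, are at most $M_*$. Applying (5) to these $n$ points gives $\operatorname{Var}(\Lambda_{i,x}\xi)\lesssim\tau^2M_*$. ∎

**Proof of Proposition 10.** First, $\mathcal L\ge\log\det K\ge n\log\lambda$.

Let $\mu_{-i}$ and $\sigma_{-i}^2$ be the mean and variance of $F_i$. Conditional means are optimal predictors, so Lemma 18 gives $\sigma_n^2(x)\lesssim\lambda$ and $\sigma_{-i}^2\lesssim\lambda$.

The function $\mu_n-c$ has squared norm $q/\tau^2=n$ in the reproducing kernel Hilbert space of $\tau^2r$. Since $\Lambda_{1,x}$ annihilates constants, the Cauchy–Schwarz inequality gives
$$
|\Lambda_{1,x}\mu_n|^2\le n\operatorname{Var}(\Lambda_{1,x}\xi)\lesssim\lambda .
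$$
This bounds the distance from $\mu_n$ to $\Pi$. The same argument for the leave-one-out error gives $|z_i-\mu_{-i}|\le\sqrt n\,\sigma_{-i}$.

For $u<t_0\le t$, we have $\mathbb 1_{y_i\le u}=\mathbb 1_{z_i\le u}$. The $i$-th integral in (2) is therefore at most
$$
\int_{\mathbb R}|F_i(u)-\mathbb 1_{z_i\le u}|\,\mathrm du\le|z_i-\mu_{-i}|+\sigma_{-i}\lesssim\sqrt\lambda .
$$

For the lower bound, choose $i$ with $y_i$ minimal, and put $\Delta=\min(\sigma_{-i},t_0-y_i)$. The function $F_i$ increases by at most $1/\sqrt{2\pi}<1/2$ on any interval of length $\Delta$. For $0<u<\Delta$, it follows that
$$
F_i(y_i+u-\Delta)^2+\big(1-F_i(y_i+u)\big)^2\ge1/8 .
$$
Integrating over $u$ gives $J\ge\Delta/(8n)$. Finally, $\sigma_{-i}^2=1/(K^{-1})_{ii}\ge\lambda$. ∎

**Proof of Theorem 11.** For $t\ge t_0$, each vector of $C_t$ has an entry below $t_0$ and an entry at least $t_0$. The polyhedron $C_t+\mathbb R\mathbf 1$ therefore avoids $0$. The minimum of $q$ over $z$ and $c$ is thus attained, positive and continuous in $(\rho,\nu)$. All the fits exist, and they satisfy $\tau^2=q/n$.

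By degeneracy, the minimum of $\mathcal L$ for the candidate $t_0$ tends to $-\infty$ as $l\to\infty$. By Proposition 10, its score tends to zero. The score of the selected candidate is no larger. The lower bound on $J$ then shows that $\lambda\to0$ for the selected model. Hence $\sup\sigma^{(l)}\to0$, and there are polynomials $p_l\in\Pi$ with $\sup|\mu^{(l)}-p_l|\to0$.

The set in the statement is thus contained in $H_l=\{x\in\mathbb X:|f(x)-p_l(x)|\le\eta_l\}$, for some $\eta_l\to0$. Since $\Pi$ is finite-dimensional, every subsequence has a further subsequence of one of two kinds. Either $p_l\to p$, or $\|p_l\|\to\infty$ and $p_l/\|p_l\|\to p\neq0$.

Along such a subsequence, a point in infinitely many $H_l$ satisfies $f(x)=p(x)$ in the first case, and $p(x)=0$ in the second. Both conditions define null sets. The reverse Fatou lemma gives $\operatorname{vol}(H_l)\to0$ along the subsequence, and hence along the whole sequence. ∎

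**Proof of Proposition 12.** Fix $B'$. Given $x_2,\dots,x_n$, the event $\Lambda_{1,x_1}f=0$ requires $f$ to agree at $x_1$ with a given polynomial, so it has probability zero. There are finitely many sets $B'$. Almost surely, therefore, $|\Lambda_{1,x_1}f|\gtrsim1$ for all of them.

Given $\theta$, choose $B'$ by Lemma 18, and let $a$ be the coefficient vector of $\Lambda_{1,x_1}$. Then $a^{\mathsf T}\mathbf 1=0$, $|a^{\mathsf T}y|\gtrsim1$ and $a^{\mathsf T}Ka\lesssim\lambda$. By (3), there is a $\kappa>0$, independent of $\theta$, such that
$$
\mathcal L(\theta;y)\ge n\log\lambda+\kappa/\lambda .
$$
The right side is bounded below on $\lambda>0$, so the standard likelihood is bounded.

The same argument applies to each of the finitely many subsets $I$ with $|I|\ge2$. The censored likelihood is at most $p_\theta(y_I)$, so it is bounded too. ∎
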